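# The Price of Hiding Labels in One-Round Homophily Queries under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HPGR framework of Xie et al. estimates the number of edges between classes of an $n$-node graph under $\epsilon$-edge local differential privacy (LDP). Its mean squared error is $O(n/\epsilon^2)$ for a fixed number of classes, but the server must send every node's label to every client. We determine what it costs to close this leak. We study one-round protocols on graphs of root-mean-square degree at most $d$, in which the queries seen by any $t$ clients are $\eta$-differentially private in the labels of the other nodes. For a fixed number of classes, fixed $\epsilon,\eta\in(0,1]$ and large $n$, the optimal mean squared error is $n\min\{t,d\}$, up to a factor $O(\ln^2(ed))$. When $d\le\sqrt n$ or $\epsilon\ge\max\{\eta,d^{-1/2}\}$, we determine the dependence on all five parameters up to the same factor. For two classes and a weaker, divergence-based notion of label privacy, the bounds match up to constants. The main protocol splits each query entry between the two endpoints of an edge. The lower bound allows arbitrary queries, local randomizers and estimators.

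**Keywords:** Local differential privacy · Graph homophily · Lower bounds.

## 1 Introduction

Graph neural networks (GNNs) benefit from *homophily*, the excess of edges between nodes of the same class. In a decentralized network this quantity is hard to measure, because the server holds the labels and the users hold the edges. Edge local differential privacy (LDP) [14] lets users report on their edges without trusting the server.

Suppose, for instance, that a messaging service has marked some accounts as likely fraudulent and wants to know how often they contact one another. HPGR, the framework of Xie et al. [19], asks each client for a noisy count of its neighbors in each class. Their Theorem 5 shows that, for a fixed number of classes, the noise changes the class-to-class edge counts by only $O(\sqrt n/\epsilon)$. To answer, however, a client must be told which accounts are marked. Xie et al. note this leak and suggest homomorphic encryption or secure multi-party computation [19, Section 3.1].

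How much of their guarantee survives if labels, like edges, are protected by noise alone? Fix the privacy budgets and let $d$ bound the root-mean-square degree. Sending no labels and using randomized response [18] on the edges gives mean squared error $O(n^2)$. Sending randomized labels and debiasing, in the manner of Rutter et al. [16], gives $O(nd^2)$. The known lower bound for counting edges is $\Omega(n)$ [3], and it makes no use of label privacy.

In this paper we close the gap for one-round protocols. We require that the queries seen by any $t$ clients be $\eta$-differentially private in the labels of all other nodes. For $\epsilon,\eta\in(0,1]$, the rate is

$$
\Psi=\min\left\{\frac{nt}{\epsilon^2\eta^2},\ \ \frac{n(d+\epsilon^{-2})}{\eta^4},\ \ \frac{n(d^2+\epsilon^{-2})}{\eta^2},\ \ \frac{n^2}{\epsilon^2},\ \ n^2d^2\right\}. \tag{1}
$$

The contributions are as follows.

- We give protocols with mean squared error $O(\Psi\ln^2(ed))$. The main one uses the fact that two clients know each edge, so the server can secret-share its query between them. Under a weaker notion of label privacy, the logarithm disappears (Theorem 2).
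- We prove that every one-round protocol has mean squared error $\Omega(\Psi)$, even under the weaker notion, provided that $n$ is large and either $d\le\sqrt n$ or $\epsilon\ge\max\{\eta,d^{-1/2}\}$ (Theorem 3).
- At fixed budgets, the rate is $n\min\{t,d\}$ for all $t,d\le n$ (Corollary 2). So the accuracy of HPGR can be kept, up to the logarithm, against clients who act alone. Against coalitions the loss grows linearly in their size, until the size reaches the degree.

These results concern the edge counts from which HPGR builds its prior. They make no claim about the accuracy of a GNN trained afterwards.

## 2 Preliminary

### 2.1 Problem statement

Let $A$ be the adjacency matrix of a simple undirected graph on $[n]$. Client $i$ holds the row $A_i$, and the server holds labels $y\in\{\pm1\}^n$. Corollary 1 treats more than two classes. A *one-round protocol* has three steps.

1. Using $y$ and private coins, the server forms queries $Q_1,\dots,Q_n$ and sends $Q_i$ to client $i$ alone.
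2. Client $i$ computes a reply $Z_i$ from $Q_i$, $A_i$ and its own independent coins.
3. The server computes an estimate from $y$, its coins and the replies.

For $T\subseteq[n]$, write $Q_T=(Q_i)_{i\in T}$.

**Definition 1** (*$\epsilon$-edge LDP [14]*). *For every client and every value of its query, changing one entry of its row changes the probability of any set of replies by a factor of at most $e^\epsilon$.*

**Definition 2** (*Label privacy*). *Consider all $T\subseteq[n]$ with $|T|\le t$ and all $y,y'$ that differ in a single coordinate $j\notin T$. Let $P,P'$ be the laws of $Q_T$ under $y,y'$. The protocol is $(t,\eta)$-label private if always $P\le e^\eta P'$. It is weakly $(t,\eta)$-label private if always*

$$
\mathrm{LC}(P,P'):=\frac12\int\frac{(dP-dP')^2}{dP+dP'}\le\frac{\eta^2}{4}.
$$

The first notion is differential privacy against coalitions, as in [2]. It implies the second, because $\tanh(\eta/2)\le\eta/2$. Neither notion hides a client's own label from that client. The weak notion has a direct meaning. If $y$ is uniform, Bayes' rule gives

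$$
\mathbb E\big(\mathbb E[y_j\mid Q_T,y_{-j}]\big)^2\le\eta^2/4\qquad(j\notin T,\ |T|\le t). \tag{2}
$$

This is the only consequence of label privacy that the lower bound uses.

### 2.2 Homophily and the error measure

Let $d_i$ be the degree of node $i$, and let $\mathcal G_{n,d}$ be the set of graphs with $\sum_i d_i^2\le nd^2$. It contains every graph of maximum degree at most $d$, and its members satisfy $\sum_i d_i\le nd$. Accuracy is required on $\mathcal G_{n,d}$, and privacy is required on all inputs.

The *cluster connection matrix* $M$ of [19] has entries $M_{ab}=\sum A_{ij}$, summed over $i$ in class $a$ and $j$ in class $b$. With two classes, homophily is measured by

$$
S=y^TAy=M_{11}+M_{22}-M_{12}-M_{21}.
$$

The *risk* of a protocol is the maximum of $\mathbb E(\hat S-S)^2$ over all $y$ and all $A\in\mathcal G_{n,d}$. Let $R$ be the infimum of the risk over one-round protocols that are $\epsilon$-edge LDP and $(t,\eta)$-label private. Define $R^{\mathrm w}\le R$ in the same way with weak label privacy.

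Throughout, $\epsilon,\eta\in(0,1]$, $1\le d\le n$, and $t\in[n]$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Table 1 lists the notation.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $y$ | labels held by the server | $\epsilon$ | budget for edges |
| $A_i$ | row held by client $i$ | $\eta$ | budget for labels |
| $Q_i,Z_i$ | query and reply | $t$ | coalition size |
| $S$ | the statistic $y^TAy$ | $d$ | bound on root-mean-square degree |
| $\Psi$ | the rate (1) | $\Lambda$ | $\ln(ed)$ |

Table 1: Notation

## 3 Methods

We use two kinds of queries. A split query gives each client a different random vector and is suited to small coalitions. A broadcast query gives everyone the same vector and withstands any coalition.

### 3.1 Split queries

The server adds a mask to entry $j$ of client $i$'s query and subtracts the same mask from entry $i$ of client $j$'s query. Since $A_{ij}=A_{ji}$, the masks cancel in the sum of the replies, whether or not the edge exists. Write $[x]_K$ for $x$ clipped to $[-K,K]$, and $\mathrm{Lap}(b)$ for the Laplace law of scale $b$.

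**Algorithm 1** (split query)

1. The server draws i.i.d. masks $W_{ij}$ for $i<j$ and sets $W_{ji}=-W_{ij}$. It independently draws i.i.d. variables $\zeta_1,\dots,\zeta_n$.
2. It sends client $i$ the numbers $Q_{ij}=y_i(y_j+\zeta_j)+W_{ij}$ for $j\ne i$.
3. Client $i$ replies $Z_i=\sum_{j\ne i}A_{ij}[Q_{ij}]_K+\mathrm{Lap}(K/\epsilon)$.
4. The server outputs $\hat S=\lambda^{-1}\sum_iZ_i$, where $\lambda=\mathbb E\,[1+\zeta_1+W_{12}]_K$.

There are two settings of the parameters.

- *Weak setting.* Let $K_0=2\pi\sqrt t/\eta$ and $K=K_0+1$. The masks have density $K_0^{-1}\cos^2(\pi x/2K_0)$ on $[-K_0,K_0]$, and $\zeta=0$.
- *Pure setting.* Let $b=12/\eta$, $\sigma^2=t\Lambda b^2$ and $K=1+2\sigma\sqrt\Lambda$. The masks are $N(0,\sigma^2)$. Each $\zeta_j$ is $\mathrm{Lap}(b)$ with probability $d^{-2}$ and is zero otherwise.

Gaussian masks alone do not give pure privacy, because their tails are too light. The rare perturbations $\zeta_j$ repair this.

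**Lemma 1.** *Let $\kappa\ge1$ and $e^{-9\kappa^2}\le q\le1$. Let $\zeta$ be $\mathrm{Lap}(b)$ with probability $q$ and zero otherwise. The density $f$ of the sum of $\zeta$ and an independent $N(0,\kappa^2b^2)$ variable satisfies $|f'|\le6f/b$.*

*Proof.* Rescale so that $b=1$. Let $\varphi$ be the $N(0,\kappa^2)$ density and $\psi$ its convolution with $\mathrm{Lap}(1)$. Then $f=(1-q)\varphi+q\psi$ and $|\psi'|\le\psi$. Put $u=|x|/\kappa$.

If $u\le6\kappa$, then $|\varphi'(x)|\le6\varphi(x)$, and the claim follows.

Suppose $u>6\kappa$. Jensen's inequality gives $\psi(x)\ge\frac12e^{-|x|-\kappa}$. Using $\kappa u\le u^2/6$, $\kappa\le u^2/36$ and $\ln u\le u^2/18$, we obtain

$$
|\varphi'(x)|/\psi(x)\le u\,e^{-u^2/2+\kappa u+\kappa}\le e^{-u^2/4}\le q .
$$

Hence $|f'(x)|\le2q\psi(x)\le2f(x)$. ∎

**Theorem 1.** *Algorithm 1 is $\epsilon$-edge LDP. It is weakly $(t,\eta)$-label private in the weak setting and $(t,\eta)$-label private in the pure setting.*

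*Proof.* For every query, the sum in step 3 has sensitivity at most $K$. Edge LDP follows from the Laplace mechanism [5].

Fix a nonempty $T$ with $|T|\le t$, and fix $j\notin T$. Within $Q_T$, the quantities $y_j$, $\zeta_j$ and $(W_{ij})_{i\in T}$ occur only in the column $(Q_{ij})_{i\in T}$. The rest of $Q_T$ is independent of this column, and its law does not depend on $y_j$. It therefore suffices to consider the column.

In the weak setting, its entries are independent, and flipping $y_j$ shifts each by $\pm2$. Let $f$ be the mask density. The squared Hellinger distance for one entry is

$$
\int\big(\sqrt{f(x+2)}-\sqrt{f(x)}\big)^2dx\le4\int\big((\sqrt f)'\big)^2=\pi^2/K_0^2 .
$$

This distance is subadditive over products and is at least $\mathrm{LC}$. Thus $\mathrm{LC}\le t\pi^2/K_0^2=\eta^2/4$.

In the pure setting, the numbers $y_iQ_{ij}$, $i\in T$, equal $y_j+\zeta_j$ plus independent $N(0,\sigma^2)$ noise. Their deviations from their average are independent of the average and do not involve $y_j$. The average is $y_j+\zeta_j+N(0,\sigma^2/|T|)$. Lemma 1 applies with $\kappa^2=t\Lambda/|T|\ge\Lambda$ and $q=d^{-2}$. Flipping $y_j$ therefore changes the log-density by at most $12/b=\eta$. ∎

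### 3.2 Broadcast queries

Let $\rho=\coth(\eta/2)\le3/\eta$. Independently for each $j$, the server sets $\tilde y_j=\rho y_j$ with probability $e^\eta/(1+e^\eta)$ and $\tilde y_j=-\rho y_j$ otherwise. It sends $\tilde y$ to everyone, and client $i$ replies

$$
Z_i=\langle A_i,\tilde y\rangle+\mathrm{Lap}(\rho/\epsilon).
$$

This is $\epsilon$-edge LDP and $(t,\eta)$-label private for every $t$. The noise $\xi=\tilde y-y$ has independent centered entries of variance $\rho^2-1$, and the server knows it. We use two estimators:

$$
\hat S_1=\langle y,Z\rangle,\qquad \hat S_2=\langle y-\xi,Z\rangle .
$$

The second cancels the error that is linear in $\xi$, by the same algebra as in [1, 3].

## 4 Utility analysis

### 4.1 Upper bound

**Theorem 2.** *For all parameters, $R^{\mathrm w}\lesssim\Psi$ and $R\lesssim\Psi\Lambda^2$.*

*Proof.* We give a protocol for each term of (1).

*First term.* In Algorithm 1, antisymmetry of $W$ gives $\sum_{i\ne j}A_{ij}Q_{ij}=S+y^TA\zeta$. In the weak setting, $\zeta=0$, nothing is clipped and $\lambda=1$. The risk is then $2nK^2/\epsilon^2\lesssim nt/(\epsilon\eta)^2$.

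In the pure setting, $Q_{ij}-y_iy_j$ has the symmetric law of $X=\zeta_1+W_{12}$. Hence $\mathbb E[Q_{ij}]_K=\lambda y_iy_j$, and $\hat S$ is unbiased. Symmetry and Chebyshev's inequality give

$$
\lambda=\tfrac12\mathbb E\big([X+1]_K-[X-1]_K\big)\ge\Pr(|X|\le K-1)\ge1-\frac{\sigma^2+2b^2}{4\sigma^2}\ge\frac14 .
$$

Let $e_{ij}=[Q_{ij}]_K-Q_{ij}$. Then $|e_{ij}|\le|\zeta_j|+(|W_{ij}|-2\sigma\sqrt\Lambda)_+$, and so

$$
\mathbb Ee_{ij}^2\lesssim b^2/d^2+\sigma^2e^{-2\Lambda}\lesssim\sigma^2/d^2 .
$$

The variables $e_{ij}$ and $e_{kl}$ are independent unless $l=j$ or $(k,l)=(j,i)$. Therefore

$$
\operatorname{Var}\sum_{i\ne j}A_{ij}e_{ij}\lesssim\frac{\sigma^2}{d^2}\sum_jd_j(d_j+1)\lesssim n\sigma^2 .
$$

Also $\operatorname{Var}(y^TA\zeta)\le2b^2d^{-2}\sum_jd_j^2\le2nb^2$, and the clients' noise has total variance $2nK^2/\epsilon^2$. The risk is thus $\lesssim nt\Lambda^2/(\epsilon\eta)^2$.

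*Second term.* Without the clients' noise, $\hat S_2=(y-\xi)^TA(y+\xi)=S-\xi^TA\xi$. We have $\mathbb E(\xi^TA\xi)^2\le2\rho^4nd$ and $\mathbb E(y_i-\xi_i)^2=\rho^2$. The risk is at most $2n\rho^4(d+\epsilon^{-2})$.

*Third term.* Without the clients' noise, $\hat S_1=S+y^TA\xi$. The risk is at most $n\rho^2(d^2+2\epsilon^{-2})$.

*Fourth term.* The server sends nothing, and the clients apply randomized response to their rows. This gives independent unbiased estimates of the $A_{ij}$, each of variance $e^\epsilon/(e^\epsilon-1)^2\le\epsilon^{-2}$.

*Fifth term.* The server outputs zero, and $|S|\le nd$. ∎

### 4.2 Lower bound and consequences

**Theorem 3.** *There is an absolute constant $n_0$ such that $R^{\mathrm w}\gtrsim\Psi$ whenever $n\ge n_0$ and*

$$
\text{(a)}\ \ d\le\sqrt n\qquad\text{or}\qquad\text{(b)}\ \ \epsilon\ge\max\{\eta,d^{-1/2}\}.
$$

The proof is in Section 5. The two theorems carry over to the whole cluster connection matrix.

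**Corollary 1.** *Fix a number $c\ge2$ of classes, and consider one-round protocols that are $\epsilon$-edge LDP and $(t,\eta)$-label private. The optimal worst-case value of $\mathbb E\|\hat M-M\|_F^2$ on $\mathcal G_{n,d}$ is $O_c(\Psi\Lambda^2)$. Under the hypotheses of Theorem 3, it is $\Omega(\Psi)$.*

*Proof.* For the lower bound, use only two classes and note that $S$ is a signed sum of four entries of $M$.

For the upper bound, output zero if $\Psi=n^2d^2$. Otherwise $\Psi\ge n/\epsilon^2$. For each set $\Gamma$ of one or two classes, let $y^\Gamma$ be its $\pm1$ indicator vector. Then

$$
4\sum_{a,b\in\Gamma}M_{ab}=(y^\Gamma)^TAy^\Gamma+2\langle y^\Gamma,A\mathbf 1\rangle+\mathbf 1^TA\mathbf 1 ,
$$

and these sums determine the symmetric matrix $M$ linearly. Run Theorem 2 in parallel for all $y^\Gamma$ and collect Laplace-perturbed degrees, dividing both budgets evenly. The degrees contribute error $O_c(n/\epsilon^2)$. ∎

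The prior in HPGR is computed from an estimate of $M$, the noisy degrees and the server's own labels [19, Algorithm 2]. With hard labels, Corollary 1 supplies these inputs without any client reporting its class-wise degree vector.

**Corollary 2.** *Fix $\epsilon,\eta\in(0,1]$. For $n\ge n_0$ and all $1\le t,d\le n$,*

$$
R^{\mathrm w}=\Theta_{\epsilon,\eta}\big(n\min\{t,d\}\big).
$$

*Both $R$ and, for fixed $c$, the optimal error in Corollary 1 have this order up to a factor $O(\Lambda^2)$.*

*Proof.* The upper bounds follow from the first two terms of (1). For the lower bounds, an $\epsilon$-edge LDP protocol is also $1$-edge LDP. At $\epsilon=1$, condition (b) holds and $\Psi\ge n\min\{t,d\}$. ∎

## 5 Proof of the lower bound

The plan is to make the graph slightly more homophilous in a way that the replies barely register. We add edge probability in the pattern $xx^T$, where $x$ is the part of $y$ that a random coalition cannot predict. Lemma 2 turns such a pattern into an error bound, and Lemma 3 constructs $x$.

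Fix a protocol that is $\epsilon$-edge LDP and weakly $(t,\eta)$-label private. Since $|S|\le n^2$, we may assume $|\hat S|\le n^2$.

### 5.1 The hard distribution

Let $p=d/(30n)$. Let $\tau,\gamma\in(0,1/6]$ be parameters to be chosen, and put $\beta=\tau+\gamma$. Draw $y$ uniformly. Independently, draw $\omega_0,\dots,\omega_n$ i.i.d. with density $\cos^2(\pi\omega/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. Set $\theta=\tau\omega_0$, $g_i=\gamma\omega_i$ and $\vartheta=(\theta,g_1,\dots,g_n)$. Given $(y,\vartheta)$, draw the edges independently of each other and of the server's coins, with probabilities

$$
P_{ij}=p\,(1+\theta y_iy_j+g_iy_j+g_jy_i)\in[p/2,\,3p/2].
$$

This graph lies in $\mathcal G_{n,d}$ with high probability. Write $d_i=d_i^++d_i^-$, counting neighbors of larger and of smaller index. Given $(y,\vartheta)$, the variables $(d_i^+/d)^2$ are independent. They have means at most $1/20+1/400<1/8$ and uniformly bounded eighth moments. The eighth central moment of their sum is therefore $O(n^4)$, and the sum exceeds $n/4$ with probability $O(n^{-4})$. The same holds for $d_i^-$. Hence $\Pr(A\notin\mathcal G_{n,d})=O(n^{-4})$, and

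$$
\mathbb E(\hat S-S)^2\le\text{risk}+O(1). \tag{3}
$$

Since $\Psi\ge n$ and $n$ is large, it suffices to prove $\mathbb E(\hat S-S)^2\gtrsim\Psi$ under this distribution.

Let $\mathcal K$ be the $\sigma$-field generated by $y$, the server's coins, and auxiliary independent randomness introduced in Section 5.3. It determines the queries and is independent of $\vartheta$.

Given $Q_i$, let $L_i(\cdot\mid a)$ be the density of client $i$'s reply on row $a$. By edge LDP, these densities can be taken positive with respect to a common measure. Let $A_i^{\oplus j}$ be $A_i$ with entry $j$ flipped, and define

$$
s_{ij}=(1-2A_{ij})\left(\frac{L_i(Z_i\mid A_i^{\oplus j})}{L_i(Z_i\mid A_i)}-1\right),\qquad s_{ii}=0 .
$$

The vector $s_i=(s_{ij})_j$ is a function of $(Q_i,A_i,Z_i)$, and $|s_{ij}|\le e^\epsilon-1\le2\epsilon$. Given $(\mathcal K,\vartheta,A)$, the vectors $s_1,\dots,s_n$ are independent and have mean zero.

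### 5.2 An information inequality

The following variant of the van Trees inequality [9] applies to the realized statistic $S$ and allows directions that depend on the queries.

**Lemma 2.** *Let $h=(h_0,\dots,h_n)$ and a symmetric matrix $v$ with zero diagonal be bounded and $\mathcal K$-measurable. Put $w_{ii}=0$ and*

$$
w_{ij}=h_0y_iy_j+h_iy_j+h_jy_i+v_{ij}\qquad(i\ne j),
$$

*and assume $|w_{ij}|\le4$. Then $\mathbb E(\hat S-S)^2\gtrsim p^2(\mathbb E\,y^Twy)^2/I$, where*

$$
I=\frac{\mathbb Eh_0^2}{\tau^2}+\sum_{i\ge1}\frac{\mathbb Eh_i^2}{\gamma^2}+p\,\mathbb E\|v\|_F^2+p^2\sum_i\mathbb E\langle w_i,s_i\rangle^2+\epsilon^2d^2 .
$$

*Proof.* Let $F=S-\hat S$ and $L=\prod_iL_i$. For a pair $e=\{i,j\}$, let $\nabla_e$ denote the value at $A_e=1$ minus the value at $A_e=0$. Let $f_0$ be the density of $\vartheta$. Define

$$
\Xi=\partial_h\ln f_0(\vartheta),\qquad
G_w=p\sum_ew_e\frac{A_e-P_e}{P_e(1-P_e)},\qquad
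D_w=p\sum_ew_e\frac{\nabla_eL}{L},
$$

and define $G_v,G_{w-v}$ in the same way as $G_w$.

Given $\mathcal K$, the derivative of the joint log-density of $(\vartheta,A,Z)$ in the direction $h$ of $\vartheta$ is $\Xi+G_{w-v}$. The function $F$ depends only on $(A,Z)$, and $f_0$ vanishes on the boundary of its support. Integrating over $\vartheta$ gives

$$
\mathbb E\,F(\Xi+G_{w-v})=0. \tag{4}
$$

Given $(\mathcal K,\vartheta)$, every function $\Phi(A)$ satisfies

$$
\mathbb E\Big[\Phi\cdot\frac{A_e-P_e}{P_e(1-P_e)}\Big]=\mathbb E\,\nabla_e\Phi .
$$

Apply this to $\Phi(A)=\int F(A,z)L(z\mid A)\,dz$. We have $\nabla_eF=2y_iy_j$, so

$$
\nabla_e(FL)=F\,\nabla_eL+2y_iy_j\,L(z\mid A^{\oplus e}),
$$

and the last density integrates to one. Summing over $e$ gives

$$
\mathbb E\,F(G_w-D_w)=p\,\mathbb E\,y^Twy. \tag{5}
$$

Subtracting (4) from (5) yields $\mathbb E\,F(G_v-\Xi-D_w)=p\,\mathbb E\,y^Twy$. By the Cauchy–Schwarz inequality, it remains to bound three second moments.

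First, $\mathbb E\,\Xi^2$ is $\pi^2$ times the first two terms of $I$. Second, $P_e(1-P_e)\ge p/4$ gives $\mathbb EG_v^2\le2p\,\mathbb E\|v\|_F^2$. Third, only $L_i$ and $L_j$ depend on $A_{ij}$, so

$$
\nabla_eL/L=s_{ij}+s_{ji}+(1-2A_{ij})s_{ij}s_{ji}.
$$

The vectors $s_i$ are conditionally independent and centered. Hence

$$
\mathbb ED_w^2=p^2\sum_i\mathbb E\langle w_i,s_i\rangle^2+p^2\sum_{i<j}\mathbb E\,w_{ij}^2s_{ij}^2s_{ji}^2 .
$$

The last term is $\lesssim\epsilon^4d^2\le\epsilon^2d^2$. ∎

### 5.3 A direction that the replies barely register

**Lemma 3.** *There is a $\mathcal K$-measurable $\mu\in[-1,1]^n$ such that*

$$
\mathbb E\langle\mu,y\rangle=\mathbb E\|\mu\|^2\le\tfrac38n\eta^2
$$

*and such that $x=y-\mu$ satisfies*

$$
\frac1n\sum_i\mathbb E\langle x,s_i\rangle^2\lesssim\epsilon^2n\left(1+\frac{n\eta^2}{t}+\frac{\beta^2d^2}{n}+\beta^2d\eta^2\right). \tag{6}
$$

*Proof.* **Choosing a coalition.** The auxiliary randomness consists of i.i.d. uniform clients $i_1,i_2,\dots$ and i.i.d. uniform times $u_1,\dots,u_n\in[0,1]$. All conditional expectations below also condition on these variables. Put $T_k=\{i_1,\dots,i_k\}$ and $B_j=\{l:u_l<u_j\}$, and define

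$$
\mu^k_j=\mathbb E[\,y_j\mid Q_{T_k},\,y_{T_k\cup B_j}\,].
$$

Each coordinate is a martingale in $k$, and $\mu^0=0$. By (2) and Jensen's inequality, $\mathbb E\|\mu^k\|^2\le k+n\eta^2/4$ for $k\le t$.

Let $t'=\min\{t,\lceil n\eta^2/8\rceil\}$. Martingale increments are orthogonal, so some $k\in\{0,\dots,t'-1\}$ satisfies

$$
\mathbb E\|\mu^{k+1}-\mu^k\|^2\le1+\frac{n\eta^2}{4t'}\le3+\frac{n\eta^2}{4t}. \tag{7}
$$

Set $\mu=\mu^k$. Since $k<n\eta^2/8$, we have $\mathbb E\|\mu\|^2\le3n\eta^2/8$. Also $\mathbb E\mu_jy_j=\mathbb E\mu_j^2$, because $\mu_j$ is a conditional expectation of $y_j$.

**Adding one more client.** The index $i_{k+1}$ is independent of $(x,s_1,\dots,s_n)$. The left side of (6) therefore equals $\mathbb E\langle x,s_{i_{k+1}}\rangle^2$. Fix $i_1,\dots,i_{k+1}$ and $\vartheta$, and write $i=i_{k+1}$ and $T=T_{k+1}$. Note that $|T|\le t$.

Client $i$ learns about $y$ from its query and also from its own edges. To separate these sources, define

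$$
\begin{aligned}
a_j&=\mathbb E[\,y_j\mid Q_T,\,y_{T\cup B_j}\,]=\mu_j^{k+1},\\
a'_j&=\mathbb E[\,y_j\mid Q_T,\,y_{T\cup B_j},\,(A_{il})_{l\ne j}\,],\\
a''_j&=\mathbb E[\,y_j\mid Q_T,\,y_{T\cup B_j},\,A_i\,].
\end{aligned}
$$

All three equal $y_j$ when $j\in T$. We bound the inner product of $s_i$ with each part of

$$
x=(y-a'')+(a''-a')+(a'-a)+(a-\mu). \tag{8}
$$

*First part.* Fix the times and order the nodes by them. Let $\mathcal F_j$ be generated by $(Q_T,y_{T\cup B_j},A_i,Z_i)$. The reply $Z_i$ is drawn from $(Q_i,A_i)$ with independent coins, so $\mathbb E[y_j\mid\mathcal F_j]=a''_j$. The vector $s_i$ and the variables $y_l-a''_l$, $l\in B_j$, are $\mathcal F_j$-measurable. Thus the terms $s_{ij}(y_j-a_j'')$ are martingale differences, and

$$
\mathbb E\langle y-a'',s_i\rangle^2\le4\epsilon^2n. \tag{9}
$$

*Second part.* For $l\ne i$, write $P_{il}=p(1+g_ly_i)+p\alpha y_l$, where $\alpha=\theta y_i+g_i$ and $|\alpha|\le\beta$. Call a $\sigma$-field $\mathcal H$ *admissible for $l$* if it determines $y_i$ and if $A_{il}$ is $\mathrm{Bernoulli}(P_{il})$ given $(\mathcal H,y)$. For such $\mathcal H$, put $m=\mathbb E[A_{il}\mid\mathcal H]$ and $V=\operatorname{Var}(y_l\mid\mathcal H)\le1$. Regression on the binary variable $A_{il}$ is linear, so

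$$
\mathbb E[y_l\mid\mathcal H,A_{il}]-\mathbb E[y_l\mid\mathcal H]=\frac{p\alpha V}{m(1-m)}(A_{il}-m). \tag{10}
$$

Here $m\le2p$ and $m(1-m)\ge p/4$. Taking $l=j\notin T$ and the conditioning that defines $a'_j$, we get $|a''_j-a'_j|\le4\beta(A_{ij}+2p)$. Hence

$$
\mathbb E\langle a''-a',s_i\rangle^2\lesssim\epsilon^2\beta^2\,\mathbb E(d_i+2np)^2\lesssim\epsilon^2\beta^2d^2. \tag{11}
$$

*Third part.* Fix $j\notin T$ and $l\notin\{i,j\}$, and let $\mathcal H$ be admissible for $l$. Since $y_l$ is binary, there is an $\mathcal H$-measurable $\nu$ with

$$
\mathbb E[y_j\mid\mathcal H,y_l]=\mathbb E[y_j\mid\mathcal H]+\nu\,(y_l-\mathbb E[y_l\mid\mathcal H]).
$$

Revealing $y_l$ therefore increases $\mathbb E(\mathbb E[y_j\mid\mathcal H])^2$ by $\mathbb E\nu^2V$. The entry $A_{il}$ is independent of $y_j$ given $(\mathcal H,y_l)$. By (10), revealing $A_{il}$ instead increases the same quantity by

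$$
\mathbb E\,\frac{\nu^2p^2\alpha^2V^2}{m(1-m)}\le\delta\,\mathbb E\nu^2V,\qquad\delta:=4p\beta^2<1 .
$$

So observing $A_{il}$ gains no more than observing $y_l$ with probability $\delta$.

Starting from the conditioning that defines $a'_j$, replace the entries $A_{il}$ one at a time by independent observations of this second kind. At each step the rest of the conditioning is admissible, so the second moment does not decrease.

Let $\phi(z)$ be the second moment of the conditional expectation of $y_j$ given $Q_T$, $y_T$, and each label other than $y_j$ independently with probability $z$. By (2), $0\le\phi\le\eta^2/4$. Given $u_j=z$, the set $B_j$ contains each other node independently with probability $z$. Averaging over the times gives

$$
\mathbb Ea_j^2=\int_0^1\phi(z)\,dz,\qquad
\mathbb E(a_j')^2\le\int_0^1\phi\big(z+\delta(1-z)\big)dz=\frac1{1-\delta}\int_\delta^1\phi(z)\,dz .
$$

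Consequently

$$
\mathbb E(a'_j-a_j)^2=\mathbb E(a_j')^2-\mathbb Ea_j^2\le\frac{\delta}{1-\delta}\int_\delta^1\phi\le\frac{\delta\eta^2}4 .
$$

Summing over $j$ and using $\|s_i\|^2\le4\epsilon^2n$, we obtain

$$
\mathbb E\langle a'-a,s_i\rangle^2\le4\epsilon^2n\cdot\beta^2d\eta^2. \tag{12}
$$

*Fourth part.* Now average over $i_1,\dots,i_{k+1}$ and $\vartheta$. By (7),

$$
\mathbb E\langle a-\mu,s_i\rangle^2\le4\epsilon^2n\Big(3+\frac{n\eta^2}{4t}\Big).
$$

Together with (8), (9), (11) and (12), this proves (6). ∎

### 5.4 Completing the proof of Theorem 3

Define

$$
J=1+\epsilon^2d^2\Big(1+\frac{n\eta^2}t\Big)+n\eta^2\min\{1,\epsilon^2d^2\}+n\eta^4\min\{d,\epsilon^2d^2\}.
$$

Comparing with (1) term by term gives $\Psi\asymp n^2d^2/J$. By Lemma 2 and (3), it suffices to choose $\tau,\gamma,h,v$ so that $\mathbb E\,y^Twy\ge n^2/5$ and $I\lesssim J$.

Take $\mu$ and $x$ from Lemma 3, which gives

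$$
p^2\sum_i\mathbb E\langle x,s_i\rangle^2\lesssim J+\beta^2\Big(\frac{\epsilon^2d^4}n+\epsilon^2d^3\eta^2\Big). \tag{13}
$$

Let $\chi$ be the indicator of $\|\mu\|^2\le100n\eta^2$. By Markov's inequality, $\Pr(\chi=0)\le3/800$. Thus multiplying a matrix with entries bounded by $4$ by $\chi$ changes the expectation of its quadratic form at $y$ by at most $0.015n^2$.

**Case 1: $\epsilon^2d\ge1$.** Here $J$ contains the terms $n\eta^2$ and $nd\eta^4$. Take

$$
\tau^2=\frac1{36J},\qquad\gamma^2=\frac{n\eta^2}{36J},\qquad h=\chi\,(1,-\mu),\qquad v_{ij}=\chi\mu_i\mu_j\quad(i\ne j).
$$

Then $w_{ij}=\chi x_ix_j$ for $i\neq j$. Since $\mathbb E\langle x,y\rangle\ge5n/8$, for large $n$ we have

$$
\mathbb E\,y^Twy\ge(5n/8)^2-4n-0.015n^2\ge n^2/5 .
$$

The first two terms of $I$ are $\lesssim J$, and the third is $\lesssim p(n\eta^2)^2\le nd\eta^4$. For the fourth, $|\langle w_i,s_i\rangle|\le2|\langle x,s_i\rangle|$, so we can use (13). We have $\beta^2\le(1+n\eta^2)/J$ and $\epsilon^2d^3\le(\epsilon^2d^2)^2$. Hence

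$$
\beta^2\epsilon^2d^3\eta^2\le\frac{(\epsilon^2d^2)^2+(\epsilon^2d^2)(nd\eta^4)}{J}\le2J .
$$

Under (a), $\beta^2\epsilon^2d^4/n\le\epsilon^2d^2\le J$. Under (b), both $1/n$ and $\eta^2$ are at most $\epsilon^2$, so

$$
\frac{\beta^2\epsilon^2d^4}{n}\le\frac{\epsilon^2d^4(1/n+\eta^2)}J\le\frac{2(\epsilon^2d^2)^2}{J}\le2J .
$$

Thus $I\lesssim J$.

In the remaining cases $\epsilon^2d<1$. Condition (b) then fails, so $d^2\le n$. Take $\tau=\gamma=1/6$ and $v=0$. The right side of (13) is $\lesssim J$, because

$$
\epsilon^2d^4/n\le\epsilon^2d^2,\qquad \epsilon^2d^3\eta^2\le n\eta^2\,\epsilon^2d\le n\eta^2\min\{1,\epsilon^2d^2\}.
$$

**Case 2: $\epsilon^2d<1\le\epsilon d$.** Here $J$ contains the terms $n\eta^2$ and $n\eta^4\epsilon^2d^2$. Take $h=\chi\,(1,-\mu)$, so that $w_{ij}=\chi(x_ix_j-\mu_i\mu_j)$ for $i\neq j$. Then $w_{ij}y_iy_j=\chi(1-\mu_iy_i-\mu_jy_j)$, and for large $n$,

$$
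\mathbb E\,y^Twy\ge(n-1)\big(n-2\mathbb E\langle\mu,y\rangle\big)-0.015n^2\ge n^2/5 .
$$

The first two terms of $I$ are $\lesssim1+n\eta^2$. The fourth is controlled by (13) together with

$$
p^2\sum_i\mathbb E\,\chi\mu_i^2\langle\mu,s_i\rangle^2\le4\epsilon^2np^2\,\mathbb E\,\chi\|\mu\|^4\lesssim n\eta^4\epsilon^2d^2 .
$$

Thus $I\lesssim J$.

**Case 3: $\epsilon d<1$.** Here $J$ contains the term $n\eta^2\epsilon^2d^2$. Take $h=(1,0,\dots,0)$, so that $w_{ij}=y_iy_j$ for $i\neq j$ and $y^Twy=n(n-1)$. Write $y=x+\mu$. The fourth term of $I$ is controlled by (13) together with

$$
p^2\sum_i\mathbb E\langle\mu,s_i\rangle^2\le4\epsilon^2n^2p^2\,\mathbb E\|\mu\|^2\lesssim n\eta^2\epsilon^2d^2 .
$$

Again $I\lesssim J$. This completes the proof of Theorem 3. ∎

## 6 Related work

**Graph learning under edge LDP.** Degree vectors relative to a partition chosen by the server go back to Qin et al. [14]. They are used for GNN training by Zhang et al. [20] and Xie et al. [19], while Blink [21] uses label-free reports. Chen and Peng [3] prove lower bounds for subgraph counts under arbitrary interaction, including edge counts. Eden et al. [7] prove a noninteractive lower bound by reconstruction from outer-product queries, which is related to the term $n^2/\epsilon^2$ in (1). None of these results trades accuracy against the privacy of the server's labels.

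**Protecting labels and queries.** The closest work on the statistic is by Rutter et al. [16]. They protect both labels and edges when a trusted curator publishes connectedness indices, and they prove consistency and asymptotic normality. Our estimator $\hat S_1$ is a local analogue of their method. Ghazi et al. [8] study quadratic forms under LDP when the matrix is public. Dwork et al. [6] protect analysts' queries from other analysts in the central model. McGregor et al. [11] and Haitner et al. [10] prove lower bounds of order about $\sqrt n$ on the error of two-party private inner products. Theorem 3 concerns a quadratic form whose estimate only the server sees, and its bound grows with the coalition size and the degree.

**Techniques.** Splitting a query between two holders of the same data is the idea behind two-server private information retrieval [4]. Pairwise canceling Gaussian masks are used for private averaging in [17]. The cancellation in $\hat S_2$ appears in Beaver's multiplication protocol [1] and in the linear noise cancellation of [3]. The choice of coalition in (7) is a pinning argument in the style of [12, 15]. The replacement step leading to (12) is a variance version of the comparison with erasure channels in [13].

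## 7 Conclusion

Without cryptography, one-round homophily queries cannot both hide the labels from large coalitions and keep the error of HPGR as the degree grows. At fixed budgets, the optimal mean squared error is $n\min\{t,d\}$. This is exact up to constants under weak label privacy and up to $\ln^2(ed)$ under pure label privacy. We have not determined whether that logarithm is necessary, whether (1) remains tight when both (a) and (b) fail, or whether further rounds of interaction help.
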